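# Reweighted Variability Approximation: Optimal Rates and Exact Recovery in Divergence-Based Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust optimization (DRO) over a $\phi$-divergence ball is usually harder than empirical optimization (EO). Lam and Lakhnichi perturb the EO solution along a Newton direction and show that, for smooth losses, the result is $O(\rho)$-optimal for DRO as the radius $\rho$ shrinks. We show that $k$ reweighted EO solves are $O(\rho^k)$-optimal, without using any derivative. This exponent is the best possible for $k$ solves, even if all derivatives at the solutions are revealed. We also find the exact exponent when the curvature degenerates. With $n$ samples in dimension $d$, the method comes within distance $O(\rho^{k/2}+d\log n/n)$ of the empirical DRO solution for nonsmooth losses. For piecewise linear losses satisfying a density condition, the error disappears: at radius $\rho\asymp1/n$, three EO solves return the exact DRO solution with probability $1-\tilde O(n^{-1/2})$.

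## 1 Introduction

DRO protects a decision against errors in the distribution used to compute it. Given a loss $\ell(x,\zeta)$ and a baseline $P$, it replaces $Z(x):=\mathbb E_P[\ell(x,\zeta)]$ by a worst case:

$$\min_{x\in\mathcal X}\Big\{Z^{\rm DRO}(\rho,x):=\sup_{Q\in\mathcal U_\rho}\mathbb E_Q[\ell(x,\zeta)]\Big\},\qquad \mathcal U_\rho=\{Q\ll P:\mathbb E_P\,\phi(dQ/dP)\le\rho\}.$$

Throughout, $\phi\ge0$ is convex, lower semicontinuous and $C^2$ near $1$, with $\phi(1)=0$ and $\phi''(1)>0$. We write $x^{\rm DRO}(\rho)$ for a solution and ${\rm Gap}(\rho,x):=Z^{\rm DRO}(\rho,x)-Z^{\rm DRO}(\rho,x^{\rm DRO}(\rho))$.

Two lines of work bear on this problem. The first is *statistical*. For small radii, DRO penalizes the variability of the loss, and radii of order $1/n$ yield generalization bounds that adapt to the variance [6]. First-order expansions of the solution appear in [1, 5, 10], and higher-order expansions of worst-case values in [11]. Lam and Wang [14] determine when perturbing an EO solution improves its excess risk.

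The second is *computational*. Robust problems can be reduced to repeated calls of a nominal solver, with a number of calls polynomial in the inverse accuracy [3, 4]. For Wasserstein balls, [18] searches along a segment starting at the EO solution. Closest to us is the *fast variability approximation* (FVA) of Lam and Lakhnichi [13], which needs one EO solve and one Hessian inversion. Their Theorem 1 bounds its gap by $O(\rho)$. Their Theorem 2 places it within distance $O(\rho)$ of the empirical DRO solution when the loss has three derivatives. Table 1 compares the guarantees.

**Table 1: Approximating DRO with a nominal solver**

| Method | Setting | Work | Gap |
|---|---|---|---|
| Online learning [3] | Convex, any radius | $k$ solves | $O(k^{-1/2})$ |
| FVA [13] | Smooth, positive definite Hessian | One solve, one inversion | $O(\rho)$ |
| This work | Convex, $Z$ locally strongly convex | $k$ solves | $O(\rho^k)$, optimal |
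| This work | Sampled piecewise linear loss, $\rho\asymp1/n$ | Three solves | **Zero** with high probability |

As we will see, the unperturbed EO solution already has gap $O(\rho)$, so a bound of that order does not separate a method from EO. Moreover, many empirical objectives are piecewise linear and have no useful Hessian. This leads to our question: *How close can a fixed number of EO solves come to DRO, and is smoothness needed to get there?*

## 2 Reweighted Variability Approximation: Basic Ideas

We perturb the weights of the EO problem rather than its solution. Let $w_\rho(x)$ be the likelihood ratio of the worst-case distribution for a fixed decision $x$. *Reweighted variability approximation* (RVA) starts from $q_0\equiv1$ and sets

$$x_k\in\arg\min_{x\in\mathcal X}\mathbb E_P[q_{k-1}(\zeta)\,\ell(x,\zeta)],\qquad q_k=w_\rho(x_k). \tag{1}$$

Thus $x_1$ is the minimizer $x^*$ of $Z$, and $x_k$ costs $k$ solves in total. We write $|\cdot|$ for the Euclidean norm.

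**Assumption 1** (Regularity of the Loss).

1. $\mathcal X\subset\mathbb R^d$ is compact and convex, and $\ell(\cdot,\zeta)$ is convex.
2. $\|\ell(x,\cdot)-\ell(y,\cdot)\|_{L^2(P)}\le G|x-y|$ on $\mathcal X$, and $\sigma^2:={\rm Var}_P(\ell(x^*,\zeta))\in(0,\infty)$.
3. There are $p\ge2$ and $\mu,r>0$ such that, on $\mathcal X_0:=\{x\in\mathcal X:|x-x^*|\le r\}$,
$$Z(x)+Z(y)-2Z\big(\tfrac{x+y}2\big)\ge\mu|x-y|^p.$$
4. Either (a) $|\ell|\le B$; or (b) $p=2$, $\phi$ is strongly convex on $[0,\infty)$, and $\nabla_x\ell(\cdot,\zeta)$ is Lipschitz with a $P$-integrable constant.

The conditions of [13, Theorem 1] imply items 1–3 with $p=2$. Item 4 adds control of the tails, which is needed in some form because the Kullback–Leibler worst case of a square-integrable loss can be infinite. Under the conditions of [13], it holds automatically for finitely supported $P$ and for the $\chi^2$-divergence. Case (a) requires no differentiability, and $x^*$ may lie on the boundary of $\mathcal X$.

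Define $\alpha_k:=\frac12\sum_{j=1}^k(p-1)^{-j}$. For $p=2$ this is $k/2$.

**Theorem 1** (Worst-Case Performance of RVA). *Under Assumption 1, there are $C,\bar\rho>0$ such that the following hold for all $\rho\le\bar\rho$ and $k\ge1$.*

1. *$|x_k-x^{\rm DRO}(\rho)|\le(C\rho)^{\alpha_k}$ and ${\rm Gap}(\rho,x_k)\le(C\rho)^{p\alpha_k}$.*
2. *Every $Q\in\mathcal U_\rho$ satisfies $\mathbb E_Q[\ell(x_k,\zeta)]\le Z^{\rm DRO}(\rho,x^{\rm DRO}(\rho))+(C\rho)^{p\alpha_k}$.*

*In particular, the gap is at most $(C\rho)^k$ when $p=2$. In case (a), $C$ and $\bar\rho$ depend only on $\phi,p,B,G,\mu,\sigma,r$.*

For the converse, let a *call* either solve an EO problem with weights of the method's choice or name a point of $\mathcal X$. In both cases the method learns, for every $\zeta$, the value and all existing derivatives of $\ell(\cdot,\zeta)$ at the resulting point. Its final output can be any point of $\mathcal X$.

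**Theorem 2** (Optimality of the Exponent). *Fix $\phi$, $p\ge2$ and $k\ge1$. There is $c>0$ such that, for all small $\rho$, every randomized method making $k$ calls has expected gap at least $c\rho^{p\alpha_k}$ on some instance. The instances have $d=1$ and satisfy Assumption 1(a) with constants depending only on $p$. For $p=2$ they are infinitely differentiable, with $\frac12\le\partial_x^2\ell\le2$.*

For $p=2$ these instances satisfy the assumptions of [13, Theorem 1], and FVA makes one call. Its exponent therefore cannot be improved uniformly over this class, while each further solve raises the exponent by exactly one. For $p>2$, the exponent $p\alpha_k$ increases to $p/(2p-4)$. Hence a bounded number of solves can guarantee gap $O(\rho)$ if and only if $p<4$.

The reason for the speed of (1) is that moving the decision by $e$ moves its worst-case weights by only $O(\sqrt\rho\,e)$. FVA is the linearization of the second solve. The iteration itself is classical: it is a unit-step conditional gradient method on the ambiguity set [7, 15], and a similar contraction drives repeated risk minimization [19]. The lower bound uses a nested-interval adversary, as in the complexity theory of fixed points [20]. Our contributions are the matching exponents in $\rho$ and the results of the next section, where the iteration map need not even be continuous.

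## 3 Data-Driven Reweighted Variability Approximation

Suppose now that we only have i.i.d. samples $\zeta_1,\dots,\zeta_n$ from $P$, with $n\ge2$. Let $\hat x_k$, $\hat x^{\rm DRO}(\rho)$, $Z_n^{\rm DRO}$ and ${\rm Gap}_n$ be the objects above for the empirical distribution $P_n$. Assumption 2 in Appendix A asks for a bounded, convex, Lipschitz loss whose *population* mean is strongly convex near $x^*$.

**Theorem 3** (Finite-Sample Guarantee without Smoothness). *Under Assumption 2, there are $c,C,\bar\rho>0$, depending only on $\phi,B,G,\mu,\sigma,r$, with the following property. Suppose*

$$\eta:=\frac{d\log n+\log(1/\delta)}n\le c,\qquad\text{and set}\quad E_k:=(C\rho)^{k/2}+C\eta .$$

*With probability at least $1-\delta$, for all $\rho\le\bar\rho$, all $k\ge1$ and all choices of minimizers,*

$$|\hat x_k-\hat x^{\rm DRO}(\rho)|\le E_k,\qquad {\rm Gap}_n(\rho,\hat x_k)\le C\sqrt\rho\,E_{k-1}E_k. \tag{2}$$

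The cases $k=1,2$ give the two orders in [13, Theorem 2], up to $\eta$, with no derivatives. If the empirical objective is itself locally strongly convex, as in [13], applying Theorem 1 to $P_n$ removes $\eta$. In general a term of order $1/n$ is unavoidable, since the medians of an even sample fill an interval of about that length. For comparison, linearizing a sample quantile leaves an error of order $n^{-3/4}$, up to logarithms [12].

Generalization bounds for DRO, such as those in [6], rest on a certificate that holds uniformly in $x$. By (2), such certificates pass directly to RVA.

**Corollary 1.** *On the event of Theorem 3, if $\rho\le\bar\rho$ and $Z(x)\le Z_n^{\rm DRO}(\rho,x)+b_n$ for all $x$, then*

$$Z(\hat x_k)\le\min_xZ_n^{\rm DRO}(\rho,x)+b_n+C\sqrt\rho\,E_{k-1}E_k.$$

For $\rho\asymp1/n$, fixed $d$ and $\delta=1/n$, the last term is $O(n^{-2}\log n)$ after two solves and $O(n^{-5/2}\log^2n)$ after three. The corresponding term in [13, Corollary 1] has order $1/n$.

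For piecewise linear losses we can say more. Assumption 3 in Appendix A gives two alternative density conditions, (i) and (ii).

**Theorem 4** (Exact Recovery). *Let Assumptions 2 and 3 hold, and fix $k\ge1$ and $\rho>0$. With probability at least*

$$1-\Lambda\big(\sqrt\rho+n\rho^{k/2}+n^{-1}\big),$$

*the empirical DRO solution is unique and $\hat x_k=\hat x^{\rm DRO}(\rho)$.*

1. *Under (i), $\Lambda=C(\log n)^{2d}$, with $C$ independent of $n$ and $\rho$.*
2. *Under (ii), $\Lambda=CA^2d^4\log^2n$, where $A$ is the density bound and $C$ depends only on $k,\phi,B,G,\mu,\sigma,r$.*

For a fixed problem and $\rho\asymp1/n$, three solves are therefore exact with probability $1-\tilde O(n^{-1/2})$. For $\rho=n^{-\beta}$ with $\beta>0$, any $k>2/\beta$ solves are exact with probability tending to one.

Solutions of linear programs are known to survive sufficiently small perturbations [16]. The difficulty here is that the tolerance is random, shrinks with $n$, and depends on the same data as the perturbation. We control it by combining a leave-out argument, as in [8], with an isolation argument in the spirit of [2].

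## 4 Computational Comparisons

Each RVA step uses the existing EO solver with new sample weights. The weights come from two scalar equations in the $n$ current loss values (Appendix B.1). For a piecewise linear loss on a polytope, every solve is a linear program with the same constraints. Exactness can also be checked: if $\hat x_{k+1}=\hat x_k$, then $(\hat x_k,q_k)$ is a saddle point.

Unlike the FVA direction, the solves after the first depend on $\rho$. When many radii must be compared, they can share the work. Fix $R\le\bar\rho$ and $K\ge1$, and put $\rho_j=R(j/K)^2$. Let $y_0$ be an EO solution, and let $y_j$ solve the EO problem with weights $w_{\rho_j}(y_{j-1})$.

**Corollary 2.** *On the event of Theorem 3, for $1\le j\le K$,*

$$|y_j-\hat x^{\rm DRO}(\rho_j)|\le C(R/K+\eta),\qquad \sup_{\rho\in[\rho_{j-1},\rho_j]}{\rm Gap}_n(\rho,y_j)\le C(\sqrt R/K+\eta)^2 .$$

So $K+1$ solves serve every radius up to $R$, however fine the tuning grid. The $K^{-2}$ dependence is the usual one for discretized solution paths [9].

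Our results assume exact EO solves and, like [13], a small radius. The threshold $\bar\rho$ in Theorem 3 does not shrink with $n$. Appendix A lists the remaining assumptions, and Appendix B contains the proofs.

## A Regularity Assumptions for Sampled Data

**Assumption 2** (Conditions for Nonsmooth Losses). Assumption 1(a) holds with $p=2$, and every $\ell(\cdot,\zeta)$ is $G$-Lipschitz.

**Assumption 3** (Conditions for Exact Recovery). The loss is $\ell(x,\zeta)=\max_{s\le M}\{a_s(\zeta)^\top x+b_s(\zeta)\}$ with $|a_s|\le G$, and one of the following holds.

- **(i)** $\mathcal X$ is a polytope. There are $A>0$ and $\pi\in(0,1]$ such that, for all $x\in\mathcal X_0$ and $t>0$:
  - $\ell(\cdot,\zeta)$ is affine on the ball of radius $t$ about $x$ with probability at least $1-At$;
  - the law of $\nabla_x\ell(x,\zeta)$ dominates a measure of mass $\pi$ with density at most $A$.
- **(ii)** $M=2$, and $\mathcal X$ contains the ball of radius $r$ about $x^*$. Moreover:
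  - $b_1-b_2$ has conditional density at most $A$ given $(a_1,a_2)$;
  - for $s=1,2$, each coordinate of $a_s$ has conditional density at most $A$ given the other coordinates of $a_s$.

The density conditions in (ii) hold for quantile regression when the response and each covariate have bounded conditional densities. They also hold for a newsvendor whose unit cost and demand are independent with bounded densities. Models with a deterministic slope coordinate, such as a newsvendor with fixed prices or a regression with an intercept, fall under Theorem 3 but not Theorem 4.

## B Derivation of the Results

Write $\ell_x=\ell(x,\cdot)$ and $J_{x,y}=\ell_x+\ell_y-2\ell_{(x+y)/2}\ge0$. The pairing $\langle q,v\rangle=\mathbb E[qv]$, the norms $\|\cdot\|_s$ and $D(q)=\mathbb E\phi(q)$ refer to the baseline in use, $P$ or $P_n$. Constants $c,C$ may change from line to line. We shrink $r$ so that $Gr\le\sigma/4$.

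### B.1 Worst-case weights

Let $W_\rho(v)$ maximize $\langle q,v\rangle$ over likelihood ratios with $D(q)\le\rho$, so that $w_\rho(x)=W_\rho(\ell_x)$.

**Lemma 1.** *Suppose every function on the segment $[v,v']$ is bounded by $B$ and has standard deviation at least $\sigma/4$. There are $C,\bar\rho$, depending only on $\phi,B,\sigma$, such that for $\rho,\rho'\le\bar\rho$ the maximizers are unique, $\|W_\rho(v)-1\|_\infty\le C\sqrt\rho\le\frac12$, and*

$$\|W_\rho(v)-W_{\rho'}(v')\|_s\le C\sqrt\rho\,\|v-v'\|_s+C|\sqrt\rho-\sqrt{\rho'}|,\qquad s=1,2.$$

*Proof.* Near $0$, the function $\psi=(\phi')^{-1}$ is $C^1$, with $\psi(0)=1$ and $c\le\psi'\le C$. For small $t>0$, choose $\nu\in[-tB,tB]$ so that $q=\psi(y)$ has mean one, where $y=tv-\nu$.

Convexity gives $\phi(q')\ge\phi(q)+y(q'-q)$, strictly where $q'\ne q$. Hence $D(q')-D(q)\ge t\langle q'-q,v\rangle$ for every likelihood ratio $q'$, and $q$ is the unique maximizer at radius $D(q)$.

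Put $\tilde{\mathbb E}f=\mathbb E[\psi'(y)f]$ and $v_c=v-\tilde{\mathbb E}v/\tilde{\mathbb E}1$. Differentiation gives

$$dq=\psi'(y)\,dy,\qquad\tilde{\mathbb E}\,dy=0,\qquad dD=\tilde{\mathbb E}[y\,dy].$$

For fixed $v$, we get $dy=v_c\,dt$ and $dD/dt=t\,\tilde{\mathbb E}v_c^2\asymp t$. So every small radius is attained, with $t\asymp\sqrt\rho$ and $\|dq/d\sqrt\rho\|_\infty\le C$.

Now fix $\rho>0$ and move $v$ along the segment. Since $\tilde{\mathbb E}1>0$ and $dD/dt>0$, the implicit function theorem makes $(t,\nu)$ differentiable. The differential $dy=t\,dv+v\,dt-d\nu$ is $\tilde{\mathbb E}$-orthogonal to $1$ and $y$, hence to $v$. Therefore

$$dq=t\,\psi'(y)\,(dv-\Pi\,dv),\qquad \Pi f=\frac{\tilde{\mathbb E}f}{\tilde{\mathbb E}1}+v_c\frac{\tilde{\mathbb E}[v_cf]}{\tilde{\mathbb E}v_c^2}. \tag{3}$$

Since $\|\Pi f\|_\infty\le C\|f\|_1$, integrating (3) completes the proof. ∎

### B.2 One reweighted solve

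The following conditions, with a resolution $\eta_0\ge0$, cover both baselines.

- **(C1)** $\|\ell_x-\ell_y\|_2\le G|x-y|$ on $\mathcal X$. Also $\mathbb E[\ell_x-\ell_{x^*}]\ge c$ for $x\in\mathcal X$ with $|x-x^*|=r/2$.
- **(C2)** On $\mathcal X_0$, the weights are unique, $\|w_\rho(x)-1\|_2\le C\sqrt\rho$, and $\|w_\rho(x)-w_\rho(y)\|_2\le C\sqrt\rho\,|x-y|$.
- **(C3)** $\langle w_\rho(z),J_{x,y}\rangle\ge c|x-y|^p$ for $x,y,z\in\mathcal X_0$ with $|x-y|\ge\eta_0$.

**Lemma 2.** *Assume (C1)–(C3) and let $\rho$ be small. A DRO solution exists. Every DRO solution $\bar x$ lies within $r/2$ of $x^*$ and minimizes $\langle\bar q,\ell_x\rangle$ over $\mathcal X$, where $\bar q=w_\rho(\bar x)$. Moreover,*

$$\langle\bar q,\ell_x-\ell_{\bar x}\rangle\ge c|x-\bar x|^p\qquad\text{for }x\in\mathcal X_0\text{ with }|x-\bar x|\ge\eta_0. \tag{4}$$

*If $q$ is a likelihood ratio with $\|q-1\|_2$ below a small constant, every minimizer $x$ of $\langle q,\ell_x\rangle$ lies within $r/2$ of $x^*$ and satisfies*

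$$|x-\bar x|\le\max\{\eta_0,(C\|q-\bar q\|_2)^{1/(p-1)}\},\qquad {\rm Gap}(\rho,x)\le G\|w_\rho(x)-q\|_2\,|x-\bar x|. \tag{5}$$

*Proof.* For $|x-x^*|\ge r/2$, convexity and (C1) give $Z^{\rm DRO}(\rho,x)\ge\mathbb E\ell_{x^*}+c$. On the other hand, $Z^{\rm DRO}(\rho,x^*)\le\mathbb E\ell_{x^*}+C\sqrt\rho$. This locates the DRO solutions, which exist by continuity on $\mathcal X_0$. Similarly, $\langle q,\ell_x-\ell_{x^*}\rangle\ge c-Gr\|q-1\|_2>0$ when $|x-x^*|=r/2$, which locates the weighted minimizers.

For $z\in\mathcal X$, put $z_t=\bar x+t(z-\bar x)$. For small $t>0$,

$$0\le Z^{\rm DRO}(\rho,z_t)-Z^{\rm DRO}(\rho,\bar x)\le\langle w_\rho(z_t),\ell_{z_t}-\ell_{\bar x}\rangle\le t\langle w_\rho(z_t),\ell_z-\ell_{\bar x}\rangle .$$

Divide by $t$ and let $t\downarrow0$ to see that $\bar x$ minimizes the $\bar q$-weighted loss. Comparing $\bar x$ with the midpoint then gives $\langle\bar q,\ell_x-\ell_{\bar x}\rangle\ge\langle\bar q,J_{x,\bar x}\rangle$, which proves (4).

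If $x$ minimizes the $q$-weighted loss, then $\langle q,\ell_x-\ell_{\bar x}\rangle\le0$. So the left side of (4) is at most $G\|\bar q-q\|_2|x-\bar x|$. Also,

$${\rm Gap}(\rho,x)\le\langle w_\rho(x),\ell_x-\ell_{\bar x}\rangle\le\langle w_\rho(x)-q,\ell_x-\ell_{\bar x}\rangle .$$

These two bounds give (5). ∎

Put $e_0=1$ and $e_k=|x_k-\bar x|$. By (C2), $\|q_k-\bar q\|_2\le C\sqrt\rho\,e_k$ for all $k\ge0$. Hence

$$e_k\le\max\{\eta_0,(C\sqrt\rho\,e_{k-1})^{1/(p-1)}\},\qquad{\rm Gap}(\rho,x_k)\le C\sqrt\rho\,(e_{k-1}+e_k)\,e_k. \tag{6}$$

### B.3 Proof of Theorem 1

We verify (C1)–(C3) with $\eta_0=0$. The midpoint inequality gives $Z(x)-Z(x^*)\ge\mu|x-x^*|^p$ on $\mathcal X_0$, so (C1) holds.

*Case (a).* Convex combinations of the functions $\ell_x$, $x\in\mathcal X_0$, lie within $\sigma/4$ of $\ell_{x^*}$ in $L^2$. Lemma 1 therefore gives (C2) and $w_\rho\ge\frac12$. Since $J\ge0$, (C3) follows.

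*Case (b).* Strong convexity gives $\|q-1\|_2\le C\sqrt{D(q)}$, so worst-case weights exist by weak compactness. For $x\in\mathcal X_0$, the function $u(\rho)=Z^{\rm DRO}(\rho,x)-Z(x)$ is concave and at most $c_2\sqrt\rho$.

Choose a bounded, mean-zero $g$ with $\langle g,\ell_{x^*}\rangle>0$, and shrink $r$ so that $\langle g,\ell_x\rangle\ge c$ on $\mathcal X_0$. Testing with $1+c'\sqrt\rho\,g$ gives $u(\rho)\ge c_1\sqrt\rho$ for small $\rho$. Comparing $u$ at $\rho$ and at $(2c_2/c_1)^2\rho$ shows that a supergradient $\lambda$ at $\rho$ satisfies $\lambda\ge c/\sqrt\rho$.

The supergradient inequality gives $\langle q,\ell_x\rangle-\lambda D(q)\le Z^{\rm DRO}(\rho,x)-\lambda\rho$ for all likelihood ratios $q$, and any worst-case weight attains this bound. By strong concavity,

$$\langle w_\rho(x)-q,\ell_x\rangle\ge c\rho^{-1/2}\|w_\rho(x)-q\|_2^2\qquad\text{whenever }D(q)\le\rho .$$

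Adding this inequality for $(x,w_\rho(y))$ and for $(y,w_\rho(x))$ proves (C2).

Let $H(\zeta)$ be the Lipschitz constant of the gradient, so that $J_{x,y}\le H|x-y|^2$. Then $\langle q,J_{x,y}\rangle\ge(\mu-\mathbb E[(1-q)_+H])|x-y|^2$. Moreover,

$$\mathbb E[(1-q)_+H]\le T\|q-1\|_2+\mathbb E[H\mathbf 1_{H>T}].$$

Taking $T$ large and then $\rho$ small proves (C3).

In both cases, the identity $(p-1)\alpha_k=\frac12+\alpha_{k-1}$, with $\alpha_0=0$, turns (6) into $e_k\le(C\rho)^{\alpha_k}$ and ${\rm Gap}(\rho,x_k)\le C(C\rho)^{p\alpha_k}$. The leading constant can be absorbed because $p\alpha_k\ge\frac12$. Part 2 follows from the definition of $Z^{\rm DRO}$. ∎

### B.4 Proof of Theorem 2

Let $\mathcal X=[-1,1]$, let $\zeta=(\xi_0,\xi_1)$ be independent uniform signs, and put

$$\ell(x,\zeta)=h(x)+\xi_0+x\xi_1 .$$

Only $h$ is hidden from the method. We have $Z^{\rm DRO}(\rho,x)=h(x)+V(x)$, where $V$ is even and convex.

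Set $\gamma=-V'$. Danskin's theorem gives $V'(x)=\langle W_\rho(\xi_0+x\xi_1),\xi_1\rangle$, and (3) gives $V''=t\,\tilde{\mathbb E}(\xi_1-\Pi\xi_1)^2$. The squared $L^2(P)$ distance from $\xi_1$ to ${\rm span}\{1,\xi_0+x\xi_1\}$ is $1/(1+x^2)$. Thus, for some $\kappa>0$,

$$\kappa\sqrt\rho\le-\gamma'\le C\sqrt\rho,\qquad\gamma(0)=0.$$

*Nested intervals.* Fix a smooth $\chi$, compactly supported in $(-1,1)$, with $\chi'=1$ on $[-\frac12,\frac12]$. Fix $0<\epsilon\le\frac14$ with $4\epsilon\|\chi''\|_\infty\le1$. Starting from $c_0=0$ and $r_0=1$, define for $0\le j\le k$

$$c_{j+1}=c_j\pm\epsilon r_j,\qquad r_{j+1}^{p-1}=\tfrac12\kappa\epsilon\sqrt\rho\,r_j,$$

with signs given by $k+1$ fair coins. Put $I_j=[c_j-r_j,c_j+r_j]$ and $s_j=r_j^{p-2}$. Then $r_j\asymp\rho^{\alpha_j}$, so both $r_{j+1}/r_j$ and $\sqrt\rho/s_j\asymp(r_{j+1}/r_j)^{p-1}$ tend to zero with $\rho$.

*The loss.* Starting from $h_0(x)=x^2/2$, we build $h_j$ so that

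$$h_j'(x)=\gamma(c_j)+s_j(x-c_j)\qquad\text{on }I_j. \tag{7}$$

Let $\beta=\gamma(c_{j+1})-h_j'(c_{j+1})$. For small $\rho$, $|\beta|\le2\epsilon s_jr_j$. We obtain $h_{j+1}$ in two steps.

1. Add $\beta r_j\chi((x-c_j)/r_j)$. This changes the second derivative by at most $s_j/2$, and makes the first derivative equal to $\gamma(c_{j+1})+s_j(x-c_{j+1})$ on the middle half of $I_j$.
2. Keeping the derivative continuous and fixed at $c_{j+1}$, change its slope to $s_{j+1}$ on $I_{j+1}$ and to $2s_j-s_{j+1}$ on the two adjacent intervals of length $r_{j+1}$. The change in the derivative is odd about $c_{j+1}$, so the function is unchanged outside these three intervals. For $p=2$ this step changes nothing.

Take $h=h_{k+1}$. It agrees with $h_j$ outside $I_j$, and $s_j/2\le h''\le2s_j$ almost everywhere on $I_j\setminus I_{j+1}$. By (7), $x^{\rm DRO}(\rho)=c_{k+1}$.

We have $|h'|\le1$, $|\ell|\le5$ and ${\rm Var}(\ell_x)\in[1,2]$. To check curvature, take $x<y$ and the largest $j\le k+1$ with $r_j\ge(y-x)/4$. On at least half of $[x,y]$ we have $h''\ge s_j/2$. Hence $h'(y)-h'(x)\ge c_p(y-x)^{p-1}$, and integration gives item 3 of Assumption 1 on all of $\mathcal X$.

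*The calls.* An EO call with weights $q$ solves $h'(x)=-\langle q,\xi_1\rangle$. Its answer lies in $I_j$ exactly when $-\langle q,\xi_1\rangle$ is within $r_j^{p-1}$ of $\gamma(c_j)$. Given the first $j-1$ coins, the two possible values of $\gamma(c_j)$ differ by at least $4r_j^{p-1}$, and the two possible intervals $I_j$ are disjoint. So a call of either kind lands outside $I_j$ for at least one value of coin $j$.

If call $i$ lands outside $I_i$ for every $i<j$, the transcript so far depends only on the first $j-1$ coins and the method's own randomness. By induction, with probability at least $2^{-k}$ this happens for all $k$ calls. The output is then independent of coin $k+1$. With conditional probability at least $\frac12$, it is at distance at least $\epsilon r_k$ from $c_{k+1}$.

Since $h+V$ satisfies the midpoint inequality, the expected gap averaged over the coins is at least $2^{-k-1}\mu(\epsilon r_k)^p\ge c\rho^{p\alpha_k}$. Some outcome of the coins attains this bound. ∎

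### B.5 Proofs of Theorem 3 and Corollary 2

We show that the empirical objective inherits strong convexity down to scale $\eta$. As in [17], only lower tails of nonnegative variables are needed.

Take an $rn^{-3}$-net of $\mathcal X_0$ with at most $(3n^3)^d$ points. Since $0\le J_{x,y}\le G|x-y|$ and $\mathbb E_PJ_{x,y}\ge\mu|x-y|^2$, the multiplicative Chernoff bound gives

$$\Pr\Big(\mathbb E_{P_n}J_{x,y}<\tfrac\mu2|x-y|^2\Big)\le\exp\Big(-\frac{n\mu|x-y|}{8G}\Big).$$

Let $\eta_0=C_0\eta$ with $C_0$ large. With probability at least $1-\delta/2$, no pair of net points at distance at least $\eta_0/2$ falls in this event. Rounding both arguments to the net changes $J$ by at most $4Grn^{-3}$, which is negligible against $\mu\eta_0^2$. Therefore

$$\mathbb E_{P_n}J_{x,y}\ge\tfrac\mu{16}|x-y|^2\qquad\text{for all }x,y\in\mathcal X_0\text{ with }|x-y|\ge\eta_0. \tag{8}$$

Apply Hoeffding's inequality on the same net, and to $\ell_{x^*}$ and $\ell_{x^*}^2$. When $\eta\le c$, with probability at least $1-\delta/2$,

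$$\sup_{x\in\mathcal X_0}|\mathbb E_{P_n}\ell_x-Z(x)|\le\tfrac{\mu r^2}{16},\qquad{\rm Var}_{P_n}(\ell_{x^*})\ge\big(\tfrac34\sigma\big)^2. \tag{9}$$

Let $\mathcal E$ be the event that (8) and (9) hold. On $\mathcal E$, (C1) follows from (9), and (C2) from Lemma 1. Condition (C3) follows from (8) and $w_\rho\ge\frac12$. Now (6) with $p=2$ proves Theorem 3.

For Corollary 2, write $\bar x_\rho$ for a DRO solution and put $b=\sqrt R/K$. By (5) and Lemma 1,

$$|\bar x_\rho-\bar x_{\rho'}|\le C\eta+C\sqrt R\,|\bar x_\rho-\bar x_{\rho'}|+C|\sqrt\rho-\sqrt{\rho'}|.$$

For small $\bar\rho$ the middle term can be absorbed. The errors $u_j=|y_j-\bar x_{\rho_j}|$ then satisfy $u_0\le C\eta$ and $u_j\le C\eta+C\sqrt R(u_{j-1}+b)$. Hence $u_j\le C(\sqrt R\,b+\eta)$.

For $\rho\in[\rho_{j-1},\rho_j]$, both $|y_j-\bar x_\rho|$ and $\|w_\rho(y_j)-w_{\rho_j}(y_{j-1})\|_2$ are therefore at most $C(b+\eta)$. The gap bound in (5) completes the proof. ∎

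### B.6 Proof of Theorem 4

Take $\delta=1/n$, so that $\eta\asymp d\log n/n$. Set

$$\tau=C(\rho^{k/2}+\sqrt\rho\,\eta)$$

with $C$ large. We may assume that $\rho$ and $\eta$ are small and that $n\tau\le1$, since otherwise the claim is trivial after enlarging the constant in $\Lambda$. Let $\bar x$ be any empirical DRO solution, with weights $\bar q$.

*Deleting observations.* Let $I$ be a set of $m=O(n\eta)$ indices, and let $\ell^I_x$ be the loss vector with its entries in $I$ set to zero. Choose measurably a minimizer $x^I$ of the corresponding DRO objective over $\mathcal X_0$, and worst-case weights $q^I$. Put $f_I(x)=\langle q^I,\ell_x^I\rangle$ on $\mathcal X$ and $f_I=+\infty$ elsewhere. These objects depend only on the observations outside $I$.

**Lemma 3.** *On $\mathcal E$, the following hold for every such $I$.*

1. *$|\bar x-x^I|\le C\eta$.*
2. *For each constant $C_1$ there is $C_2$ such that $z\in\partial f_I(x)$ and $|z|\le C_1\eta$ imply $|x-x^I|<C_2\eta$.*
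3. *Replace the losses indexed by $I$ with affine functions of slopes $g_i$, where $|g_i|\le G$. For $q\in\{\bar q,q_{k-1}\}$, the resulting $q$-weighted objective differs on $\mathcal X$ from $f_I(x)+\frac1n\sum_{i\in I}g_i^\top x$ by a $\tau$-Lipschitz function.*

*Proof.* Deletion changes a loss vector by at most $Bm/n$ in $L^1$ and $B\sqrt{m/n}$ in $L^2$. It changes the left side of (8) by at most $Gm|x-y|/n$. So Lemma 1 applies along segments between original and deleted loss vectors at points of $\mathcal X_0$. Also, (C1)–(C3) hold for $\ell^I$ at resolution $C\eta$. By Lemma 2, $|x^I-x^*|\le r/2$ and

$$f_I(x)-f_I(x^I)\ge c|x-x^I|^2\qquad\text{for }x\in\mathcal X_0\text{ with }|x-x^I|\ge C\eta. \tag{10}$$

For $C_2$ large, $f_I(x)-z^\top x$ therefore exceeds its value at $x^I$ on the sphere of radius $C_2\eta$ about $x^I$. Convexity gives part 2.

Put $e=|\bar x-x^I|$. Lemma 1 with $s=1$ gives $\|\bar q-q^I\|_1\le C\sqrt\rho\,(e+\eta)$. If $e\ge C\eta$, then (10) and the optimality of $\bar x$ for $\bar q$ give

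$$ce^2\le f_I(\bar x)-f_I(x^I)-\langle\bar q,\ell_{\bar x}-\ell_{x^I}\rangle\le Ge\big(\|\bar q-q^I\|_1+2m/n\big).$$

For small $\rho$ this proves part 1, and also $\|\bar q-q^I\|_1\le C\sqrt\rho\,\eta$.

By Theorem 3 and (C2), $\|q_{k-1}-\bar q\|_1\le C\sqrt\rho\,E_{k-1}$. The difference in part 3 thus has Lipschitz constant at most $G(\|q-q^I\|_1+\frac mn\|q-1\|_\infty)\le\tau$. ∎

**Case (i).** Take $I=\{1,\dots,m\}$ with $m=\lceil\pi^{-1}\log n\rceil$. Put

$$S=\sum_{i\in I}\nabla_x\ell(x^I,\zeta_i),\qquad F(x)=f_I(x)+S^\top x/n .$$

The gradients exist almost surely by Assumption 3(i). Call $u$ a *vertex* if $(u,f_I(u))$ is an extreme point of the epigraph of $f_I$. The polyhedral function $F$ is minimized at a vertex. On $\mathcal E$, Lemma 3(2) places this vertex in the open ball $\mathcal B$ of radius $C_2\eta$ about $x^I$. We exclude three bad events.

First, some loss indexed by $I$ may fail to be affine on $\mathcal B$. By independence, this has probability at most $Cm\eta\le C\log^2n/n$.

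Second, more than $C\log n$ of the other losses may fail to be affine on $\mathcal B$. For a fixed ball of radius $(C_2+1)\eta$ centered in $\mathcal X_0$, this count is binomial with mean $O(\log n)$. A Chernoff bound and a union bound over an $\eta$-net of $\mathcal X_0$ bound the probability of this event by $1/n$.

Outside the second event, $\mathcal B$ contains at most $(C\log n)^d$ vertices. Indeed, each vertex in $\mathcal B$ is the intersection of $d$ independent hyperplanes, taken from the constraints of $\mathcal X$ and the ties between pieces of these losses.

Third, for some vertex $u\in\mathcal B$, the convex set $\partial f_I(u)$ may contain $-S/n$ but not the ball of radius $2\tau$ about it. Condition on the observations outside $I$. Except with probability $(1-\pi)^m\le1/n$, at least one summand of $S$ is drawn from the component with bounded density. Thus, for every Borel set $U$,

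$$\Pr(S\in U)\le1/n+(A/\pi)\,{\rm vol}(U\cap[-Gm,Gm]^d).$$

If a convex set contains a point but not the ball of radius $2\tau$ about it, it misses one of the $2d$ points at distance $2\sqrt d\,\tau$ along the coordinate directions. For each such direction, the points with this property occupy length at most $2\sqrt d\,\tau$ on every parallel line. So each vertex rules out values of $S$ of volume at most $Cn\tau m^{d-1}$ in the cube. Outside the second event, the third has probability at most $1/n+C(\log n)^{2d-1}n\tau$.

Suppose $\mathcal E$ holds and none of the three events occurs. The minimizing vertex $u$ then satisfies $F(x)\ge F(u)+2\tau|x-u|$. By Lemma 3(3), $u$ is a strict local minimizer of both the $\bar q$-weighted and the $q_{k-1}$-weighted objective. By convexity it is the unique minimizer of both, so $\bar x=u=\hat x_k$. Adding the probabilities proves part 1.

**Case (ii).** Let $H_i$ be the set on which the two pieces of loss $i$ tie. Except with probability $CA\eta$, the set $H_1$ misses the ball $\mathcal B$ of radius $C_3\eta$ about $x^{\{1\}}$, where $C_3$ is a large constant. Work on this event and on $\mathcal E$. Since $n\tau\le1$, Theorem 3 and Lemma 3(1) place $\bar x$ and all solutions of the $k$-th EO problem in $\mathcal B$.

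For $i\ge2$ and $s,s'\in\{1,2\}$, put $I=\{1,i\}$ and

$$v=-\frac{a_s(\zeta_1)+a_{s'}(\zeta_i)}n,\qquad O_{i,s,s'}=\{x\in\mathcal X:{\rm dist}(v,\partial f_I(x))\le\tau\}.$$

Parts 1 and 2 of Lemma 3 give $O_{i,s,s'}\subset\mathcal B$.

*If recovery fails, some $H_i$ meets some ${\rm conv}\,O_{i,s,s'}$.* Failure means that the solution set of the $k$-th problem has an extreme point $u\ne\bar x$, for some DRO solution $\bar x$. Some $H_i$ contains $u$ but not $\bar x$. Otherwise the objective would be affine, hence constant, near $u$ on the line through $u$ and $\bar x$, and $u$ would not be extreme. Necessarily $i\ne1$.

Let $s,s'$ be the pieces of losses $1$ and $i$ active at $\bar x$, and write $O=O_{i,s,s'}$. Let $L_q$ be the $q$-weighted objective with these two losses replaced by these pieces. By Lemma 3(3), for $q\in\{\bar q,q_{k-1}\}$ all minimizers of $L_q$ lie in $O$. In particular $\bar x\in O$, since the replacement changes nothing near $\bar x$.

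Let $x'\in O$ minimize $L_{q_{k-1}}$, and suppose $H_i$ misses ${\rm conv}\,O$. Then the pieces $s,s'$ are also active at $x'$, so

$$L_{q_{k-1}}(u)\le\langle q_{k-1},\ell_u\rangle\le\langle q_{k-1},\ell_{x'}\rangle=L_{q_{k-1}}(x').$$

This puts $u$ in $O\cap H_i$, a contradiction.

*The probability of meeting.* Now fix $i,s,s'$. Condition on the observations outside $I$, and suppose the conclusion of Lemma 3(2) holds. That conclusion depends only on these observations and is implied by $\mathcal E$. The set $O$ does not depend on the offsets of loss $i$. So $H_i$ meets ${\rm conv}\,O$ with probability at most $2GA\,\mathbb E[{\rm diam}\,O]$.

Let $g$ be the convex conjugate of $f_I$. Take $x_0\in\partial g(v)$ and put $\beta(z)=g(z)-g(v)-x_0^\top(z-v)\ge0$. Each $x\in O$ lies in $\partial g(z)$ for some $z$ with $|z-v|\le\tau$. Stepping from $z$ by $\tau$ in the direction of $x-x_0$ gives

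$$\tau|x-x_0|\le\max_{|z'-v|\le2\tau}\beta(z')\le\sum_{j=1}^d\big[g(v+h\mathbf e_j)+g(v-h\mathbf e_j)-2g(v)\big],\qquad h=2\sqrt d\,\tau .$$

The second inequality holds because the ball lies in the convex hull of the points $v\pm h\mathbf e_j$.

For a convex function on the line, the integral of this second difference over an interval is at most $h^2$ times the increase of the derivative over that interval enlarged by $h$. All relevant arguments of $g$ have norm at most $2G/n+h\le C\eta$. By Lemma 3(2), that increase is at most $C\eta$.

Given $\zeta_i$ and the other coordinates of $a_s(\zeta_1)$, the coordinate $v_j$ has density at most $nA$. Hence

$$\mathbb E[{\rm diam}\,O]\le\frac2\tau\cdot d\cdot nA\cdot h^2\cdot C\eta\le CAd^2\,\tau\,n\eta .$$

Summing over $i,s,s'$ bounds the total failure probability by

$$1/n+CA\eta+CA^2d^2(n\tau)(n\eta).$$

Since $n\eta\le2d\log n$ and $A\ge1/(2G)$, this proves part 2. ∎
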